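\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\fc}{\mathfrak c}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{Matrix stability regions and the undecidability of boundedness\\ for Adam and RMSprop on linear problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For gradient descent and its momentum variants, stability on a diagonalizable linear problem can be read off from the eigenvalues. Dereich, Graeber, Jentzen, and Riekert showed that Adam stays bounded at every learning rate on diagonal problems with non-negative eigenvalues. We study Adam driven by an arbitrary linear field $\theta\mapsto A\theta$, for decay parameters $0\le\alpha\le\beta<1$ and non-increasing, non-summable learning rates. First, we show that Adam obeys an a priori bound which forgets the initial value in linear time and grows linearly with the gradient errors if and only if every solution of the sign flow $\dot\theta\in-\Sign(A\theta)$ tends to zero. This condition involves no hyperparameter. Our main result is that boundedness of Adam is algorithmically undecidable, already in a fixed dimension and for integer matrices with distinct positive eigenvalues. From any input of a universal Turing machine we compute such a matrix, which is not symmetric. If the machine halts, every Adam trajectory with bounded gradient errors is bounded. If it does not halt, Adam escapes to infinity from all sufficiently distant points of an open cone. As consequences, the constant in the a priori bound has no computable majorant, and global stability of the sign flow is undecidable.
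\end{abstract}

\tableofcontents

\section{Introduction}

The adaptive moment estimation (Adam) optimizer \cite{KB} is a default method in deep learning, and many of its error analyses assume that the iterates stay bounded. Dereich, Graeber, Jentzen, and Riekert \cite{DGJR} began a stability theory for such methods. They test an optimizer on the field $\theta\mapsto\diag(\lambda)\theta$ with $\lambda\in[0,\infty)^d$, and call the set of learning rates and eigenvalues for which it stays bounded its \emph{stability region}. For Adam with $\alpha^2<\beta$ and for RMSprop this region is as large as possible.

Gradient descent (GD), momentum, and Nesterov's method commute with every change of basis. Their stability regions therefore settle the stability question for every matrix that is similar to $\diag(\lambda)$. Adam acts coordinatewise and has no such invariance. We ask what takes the place of its stability region for a general matrix. Theorem~\ref{thm:char} answers this for a robust notion of stability. Theorem~\ref{thm:main}, the main result, shows that a single change of basis can make the test problem of \cite{DGJR} as hard as the halting problem.

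\subsection{Introduction of the notion of stability at a matrix}

We write $\|\cdot\|$ for the maximum norm and its operator norm, and $s_+=\max\{s,0\}$. We call hyperparameters $\alpha,\beta,\eps,(\gamma_n)_{n\in\N}$ \emph{admissible} if
\[
0\le\alpha\le\beta<1,\qquad \eps>0,\qquad \gamma_1\ge\gamma_2\ge\dots>0,\qquad \tau_n:=\gamma_1+\dots+\gamma_n\to\infty .
\]
This includes constant learning rates, the default choice $(\alpha,\beta)=(0.9,0.999)$, and RMSprop ($\alpha=0$). With all operations taken coordinatewise and $0^0=1$, the Adam direction is
\begin{equation}\label{eq:adam}
\Phi_n(g_1,\dots,g_n)=\frac{M_n}{\eps+\sqrt{V_n}},\quad
M_n=\frac{1-\alpha}{1-\alpha^n}\sum_{k=1}^n\alpha^{n-k}g_k,\quad
V_n=\frac{1-\beta}{1-\beta^n}\sum_{k=1}^n\beta^{n-k}g_k^2 .
\end{equation}

\begin{definition}[Stability at a matrix]\label{def:stable}
Fix admissible hyperparameters, $A\in\R^{d\times d}$, and $\fc\ge0$. A sequence $(\Theta_n)_{n\in\N_0}$ in $\R^d$ is a \emph{$\fc$-trajectory for $A$} if there are $g_1,g_2,\ldots\in\R^d$ such that for all $n\in\N$
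\[
\|g_n-A\Theta_{n-1}\|\le\fc\qquad\text{and}\qquad\Theta_n=\Theta_{n-1}-\gamma_n\Phi_n(g_1,\dots,g_n).
\]
Adam is \emph{stable at $A$} if every $0$-trajectory is bounded. Adam is \emph{robustly stable at $A$} if there is $C>0$ such that for all $\fc\ge0$, all $\fc$-trajectories, and all $n\in\N_0$
\begin{equation}\label{eq:robust}
\|\Theta_n\|\le C(1+\fc)+C\|\Theta_0\|\,\mathbf 1_{\{\tau_n\le C\|\Theta_0\|\}} .
\end{equation}
\end{definition}

The number $\fc$ bounds the gradient errors. For example, mini-batch averages of $A(\Theta_{n-1}-X_{n,j})$ with bounded data $X_{n,j}$, as in \cite{DGJR}, produce $\fc$-trajectories for every outcome.

Non-symmetric matrices arise from simultaneous training in quadratic games, and also from minimization. If $A=B^{-1}\diag(\lambda)B$, then $A\theta$ is the gradient of the test function $\sum_i\frac{\lambda_i}2\zeta_i^2$ at $\zeta=B\theta$, written in the basis formed by the columns of $B$. Equivalently, $A\theta$ is a gradient of a quadratic function with the fixed positive definite preconditioner $(B^\top B)^{-1}$.

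\subsection{The matrix stability region of Adam}

Let $\Sign(s)=\{\sgn s\}$ for $s\ne0$ and $\Sign(0)=[-1,1]$, applied coordinatewise to vectors. A \emph{solution of the sign flow} is an absolutely continuous function $\theta$ on an interval with
\begin{equation}\label{eq:flow}
\dot\theta(t)\in-\Sign(A\theta(t))\qquad\text{for almost every }t.
\end{equation}
Let $\cS_d$ be the set of $A\in\R^{d\times d}$ for which every solution on $[0,\infty)$ tends to $0$.

\begin{theorem}[Matrix stability region]\label{thm:char}
For all admissible hyperparameters and all $A\in\R^{d\times d}$, Adam is robustly stable at $A$ if and only if $A\in\cS_d$.
\end{theorem}

Theorem~\ref{thm:char} is contained in Proposition~\ref{prop:char} below. It shows that no tuning within the admissible range affects robust stability. The set $\cS_d$ contains every matrix with positive definite symmetric part, but already $\cS_2$ is not determined by eigenvalues (Lemma~\ref{lem:examples}).

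\subsection{Undecidability of boundedness for Adam}

Fix a universal Turing machine $U$.

\begin{theorem}[Boundedness of Adam encodes the halting problem]\label{thm:main}
There are $d\in\N$ and an algorithm that assigns to every input $\iota$ of $U$ a matrix $A_\iota\in\Z^{d\times d}$ with $d$ distinct positive eigenvalues such that the following holds.
\begin{enumerate}
\item If $U$ halts on $\iota$, then Adam is robustly stable at $A_\iota$ for all admissible hyperparameters.
\item If $U$ does not halt on $\iota$, then there are a non-empty open cone $\mathcal C\subseteq\R^d$ and $c>0$ with the following property. For all admissible hyperparameters and all $\fc\ge0$ there is $R_*$ such that every $\fc$-trajectory for $A_\iota$ with $\Theta_0\in\mathcal C$ and $\|\Theta_0\|\ge R_*$ satisfies $\|\Theta_n\|\ge c\,\tau_n$ for all $n$.
\end{enumerate}
\end{theorem}

\begin{cor}\label{cor:main}
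Let $d$ be as in Theorem~\ref{thm:main} and fix admissible hyperparameters.
\begin{enumerate}
\item No algorithm decides whether Adam is stable at a given matrix in $\Z^{d\times d}$ with distinct positive eigenvalues. The same is true for robust stability.
\item Let $\alpha,\beta,\eps$ be rational and let the learning rate be a rational constant. Then there is no computable $C\colon\Z^{d\times d}\to\N$ such that $\sup_n\|\Theta_n\|\le C(A)(1+\|\Theta_0\|)$ for all $A\in\Z^{d\times d}$ at which Adam is robustly stable and all $0$-trajectories for $A$.
\item The set $\cS_d\cap\Z^{d\times d}$ is recursively enumerable, and the halting problem reduces to it.
\end{enumerate}
\end{cor}

Both results are proved in Section~\ref{sec:final}. The same matrices work for all admissible hyperparameters. Their eigenvalues lie in the stability region of Adam in the sense of \cite{DGJR}, and GD with constant learning rate $\gamma$ is stable at $A_\iota$ exactly when $\gamma\lambda_{\max}(A_\iota)\le2$. The divergence in Theorem~\ref{thm:main}(ii) is not confined to exceptional initial values: it has positive probability under a non-degenerate Gaussian initialization. Corollary~\ref{cor:main}(ii) shows that the explicit a priori bounds of \cite{DGJR} have no explicit extension to all stable matrices.

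The scope is limited in three ways. The matrices $A_\iota$ are necessarily non-symmetric, by Lemma~\ref{lem:examples}. We have not tried to make $d$ small. The range $\alpha^2<\beta<\alpha$, which \cite{DGJR} allows, is not treated.

\subsection{Literature review}

The closest results on Adam are the a priori bounds of \cite{DGJR} for diagonal quadratic problems and those of \cite{DDJ} for strongly convex stochastic problems. Both give sufficient conditions for gradient fields. Local convergence of Adam in zero-sum games is characterized through the eigenvalues of the Jacobian in \cite{FOW}. Non-convergence and divergence caused by sampling are studied in \cite{RKK,ZLCLS}, and bounded limit cycles on quadratics in \cite{BW}. The sign flow appears as a small learning rate limit of Adam in \cite{MWE}. That the steps of Adam have average size at most about one if $\alpha\le\beta$ is due to Xie and Li \cite{XL}; we reprove the version that we need. The ``if'' part of Theorem~\ref{thm:char} follows the fluid limit method \cite{Dai,BM} and the compactness arguments for homogeneous differential inclusions \cite{Filippov,Levant}. In control theory \eqref{eq:flow} is the basic multi-input relay system, for which sufficient stability conditions are classical \cite{Utkin}.

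Undecidability of stability is known for saturated linear systems in discrete time \cite{BBKT}, for systems with piecewise constant derivatives on polyhedral partitions \cite{PV} (see \cite{AMP} for reachability), and for constrained random walks \cite{Gamarnik}. These models either have a built-in clock or allow the dynamics to be prescribed separately on each cell. The sign flow offers neither, and all of its sliding solutions have to be controlled. We are not aware of an earlier undecidability result for its stability or for the stability of Adam.

We borrow several ideas from this literature. Stacks are coded by real numbers as in \cite{Moore}. Lemma~\ref{lem:machine} is a multi-stack version of Hooper's recursive construction \cite{Hooper}, with clean-up by reversal as in \cite{KO}. A coordinate that is switched off when the simulation becomes illegal is used in \cite{BBKT}. Positive eigenvalues are obtained from the theorem of Fisher and Fuller \cite{FF}. The main new ingredient is the matrix of Section~\ref{sec:circuit}. Like a two-phase dynamic logic circuit, it evaluates a prescribed piecewise linear map once per clock phase pair. In addition it synchronizes itself, powers its own clock, and tolerates the errors made by Adam.

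\subsection{Structure of this article}

In Section~\ref{sec:flow} we relate Adam to the sign flow and prove Theorem~\ref{thm:char}. In Section~\ref{sec:circuit} we construct matrices whose sign flow iterates a given piecewise linear map. In Section~\ref{sec:machine} we encode the halting problem in such a map. In Section~\ref{sec:final} we combine these parts.

\section{A priori bounds for Adam through the sign flow}\label{sec:flow}

In this section we show that Adam solves \eqref{eq:flow} up to an error of order $\sqrt R$ on space and time scales of order $R$. We then deduce Theorem~\ref{thm:char}. We fix admissible hyperparameters and put $K=(1-\beta)^{-1/2}$.

\subsection{Approximate relays}

\begin{definition}
Let $e\ge0$. A pair $(v,S)$ of continuous real functions on an interval $I$ is an \emph{$e$-relay} if for all $t\le t'$ in $I$ and $\varsigma\in\{-1,1\}$
\begin{gather}
|S(t')-S(t)|\le t'-t+e,\tag{R1}\label{R1}\\
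\varsigma v>e\text{ on }(t,t')\quad\Longrightarrow\quad\varsigma\,(S(t')-S(t))\ge t'-t-e.\tag{R2}\label{R2}
\end{gather}
A function $\theta\colon I\to\R^d$ is an \emph{$e$-solution for $A$} if $((A\theta)_i,-\theta_i)$ is an $e$-relay for every $i$.
\end{definition}

The following facts are immediate from the definition, and we use them without comment.
\begin{itemize}
\item A pair $(v,S)$ is a $0$-relay exactly if $S$ is $1$-Lipschitz and $\dot S\in\Sign(v)$ almost everywhere. So the $0$-solutions are the solutions of \eqref{eq:flow}.
\item An $e$-relay is an $e'$-relay for $e'\ge e$. A locally uniform limit of $e_k$-relays with $e_k\to0$ is a $0$-relay.
\item If $\theta$ is an $e$-solution and $R>0$, then $\pm R^{-1}\theta(t_0+R\,\cdot)$ is an $(e/R)$-solution.
\item If $D$ is a positive diagonal matrix, then an $e$-solution for $DA$ is an $(e\max\{1,\|D^{-1}\|\})$-solution for $A$. In particular $D\cS_d=\cS_d$.
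\end{itemize}

\subsection{One coordinate analysis for Adam}

\begin{lemma}\label{lem:relay}
There is $C>0$, depending only on $\alpha,\beta,\eps,\gamma_1$, with the following property. Let $R\ge D\ge1$, let $g_1,g_2,\ldots\in\R$, and let $v\colon[0,\infty)\to\R$ be continuous with $|v-g_n|\le D$ on $[\tau_{n-1},\tau_n]$ for all $n$. Let $S$ be continuous with slope $u_n=\Phi_n(g_1,\dots,g_n)$ on $[\tau_{n-1},\tau_n]$. Then $(v,S)$ is a $C\sqrt{DR}$-relay on every interval $I$ of length at most $R$ on which $|v|\le R$. Moreover, $|u_n|\le K$ holds for arbitrary $g_1,\dots,g_n$.
\end{lemma}

\begin{proof}
Put $\eps_0=(1-\beta)\eps^2$ and $W^s_n=\eps_0+(1-s)\sum_{k=1}^ns^{n-k}g_k^2$ for $s\in\{\alpha,\beta\}$. Jensen's inequality and $1-\beta\le1-\beta^n\le1-\alpha^n$ give
\[
u_n^2\le\frac{(W_n^\alpha-\eps_0)/(1-\alpha^n)}{\eps^2+(W_n^\beta-\eps_0)/(1-\beta^n)}\le\frac{W_n^\alpha}{W_n^\beta}\le\frac1{1-\beta}=K^2 .
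\]

We next prove \eqref{R1}. Let $Y_{-1}=Y_0=\eps_0$, let $Y_n=\alpha Y_{n-1}+(1-\alpha)W_n^\beta$, and let $\kappa=\frac{\beta-\alpha}{(1-\alpha)(1-\beta)}\ge0$. Then
\[
W_n^\alpha-W_n^\beta=\kappa(Y_n-Y_{n-1}),
\]
because both sides vanish at $n=0$ and solve $E_n=\alpha E_{n-1}+\frac{\beta-\alpha}{1-\beta}(W_n^\beta-W_{n-1}^\beta)$. As $Y_n$ lies between $Y_{n-1}$ and $W_n^\beta$, we obtain
\[
|u_n|\le\frac{1+u_n^2}2\le1+\frac\kappa2\,\frac{Y_n-Y_{n-1}}{W_n^\beta}\le1+\frac\kappa2\,\frac{Y_n-Y_{n-1}}{Y_n}\le1+\frac\kappa2\log\frac{Y_n}{Y_{n-1}} .
\]
Let $[\tau_k,\tau_{k'}]\subseteq I$. For $k<n\le k'$ we have $|g_n|\le2R$, and so $Y_n\le\max\{Y_k,W_k^\beta,\eps_0+4R^2\}$. Also $W_k^\beta\le Y_k/(1-\alpha)$ and $Y_k\ge\eps_0$. Since $(\gamma_n)$ is non-increasing, summation by parts yields
\[
\sum_{n=k+1}^{k'}\gamma_n|u_n|\le\tau_{k'}-\tau_k+\frac{\kappa\gamma_1}2\log\max\Bigl\{\frac1{1-\alpha},\,1+\frac{4R^2}{\eps_0}\Bigr\}.
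\]
Incomplete steps at the ends of a subinterval of $I$ contribute at most $2K\gamma_1$. This gives \eqref{R1}.

Continuity of $v$ gives $|g_n-g_{n-k}|\le2Dk$. In both averages in \eqref{eq:adam} the weights sum to one and the weight of the index $n-k$ is at most $\beta^k$. The triangle inequality in the weighted $\ell^1$ and $\ell^2$ norms therefore bounds $|M_n-g_n|$ and $|\sqrt{V_n}-|g_n||$ by a constant times $D$. Together with $u_n(\eps+\sqrt{V_n})=M_n$ and $|u_n|\le K$, this shows that $\bigl|u_n|v|-v\bigr|\le C'D$ on $[\tau_{n-1},\tau_n]$ for a constant $C'$. Hence $|\dot S-\sgn v|\le C'D/e$ where $|v|>e$, and \eqref{R2} holds on $I$ as soon as $e^2\ge C'DR$.
\end{proof}

The \emph{interpolation} of a $\fc$-trajectory is the piecewise affine function $\theta$ with $\theta(\tau_n)=\Theta_n$. It is $K$-Lipschitz.

\begin{cor}\label{cor:approx}
For every $A$ there is $C>0$ with the following property. Let $\theta$ be the interpolation of a $\fc$-trajectory for $A$, let $t\ge0$, and let $R\ge\max\{1+\fc,\|\theta(t)\|\}$. Then $\theta$ is a $C\sqrt{(1+\fc)R}$-solution for $A$ on $[t,t+R]$.
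\end{cor}

\begin{proof}
Apply Lemma~\ref{lem:relay} with $v=(A\theta)_i$, $D=1+\fc+K\gamma_1\|A\|$, and a constant multiple of $R$.
\end{proof}

The proofs of Theorems~\ref{thm:char} and~\ref{thm:main} use nothing about Adam beyond Lemma~\ref{lem:relay}.

\subsection{Characterization of robust stability}

\begin{prop}\label{prop:char}
For $A\in\R^{d\times d}$ the following are equivalent.
\begin{enumerate}
\item $A\in\cS_d$.
\item No solution of \eqref{eq:flow} on $[0,\infty)$ satisfies $\inf_t\|\theta(t)\|>0$.
\item There are $T\ge1$ and $e_0>0$ such that every $K$-Lipschitz $e_0$-solution on $[0,T]$ with $\|\theta(0)\|=1$ satisfies $\min_{[0,T]}\|\theta\|\le\frac12$.
\item Adam is robustly stable at $A$.
\end{enumerate}
\end{prop}

\begin{proof}
Clearly (i) implies (ii). If (iii) fails for $T=k$ and $e_0=1/k$ for all $k\in\N$, then the Arzel\`a--Ascoli theorem produces a solution on $[0,\infty)$ with $\|\theta\|\ge\frac12$. So (ii) implies (iii).

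Assume (iii). By Corollary~\ref{cor:approx} and scaling there is $C>0$ such that the following holds for the interpolation $\theta$ of any $\fc$-trajectory and $R_1=C(1+\fc)$. Whenever $\|\theta(t)\|\ge R_1$, the norm drops to $\frac12\|\theta(t)\|$ within time $T\|\theta(t)\|$. Until then it is at most $(1+KT)\|\theta(t)\|$. Hence $\theta$ enters the ball of radius $R_1$ by time $2T\|\Theta_0\|$, and before that $\|\theta\|\le(1+KT)\|\Theta_0\|$. Each later excursion from the ball starts at norm $R_1$, so on it $\|\theta\|\le(1+KT)R_1$. This proves (iv).

Assume (iv), with the constant $C$ from \eqref{eq:robust}. Let $\psi$ be a solution on $[0,\infty)$ and let $t>C\|\psi(0)\|$. For $R\ge1$ put $\psi_R=R\psi(\cdot/R)$. Run Adam from $\Theta_0=\psi_R(0)$ with the inputs
\[
g_n=v(\tau_{n-1}),\qquad v=A\psi_R+\theta-\psi_R,
\]
where $\theta$ interpolates the iterates. The Lipschitz constant of $v$ is bounded independently of $R$. By Lemma~\ref{lem:relay}, each $(v_i,-\theta_i)$ is an $O(\sqrt R)$-relay on $[0,R(t+\gamma_1)]$. So every limit point $\bar\theta$ of $R^{-1}\theta(R\,\cdot)$ on $[0,t+\gamma_1]$ as $R\to\infty$ satisfies
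\[
-\dot{\bar\theta}_i\in\Sign\bigl((A\psi)_i+\bar\theta_i-\psi_i\bigr).
\]
As $\Sign$ is monotone, $(\bar\theta_i-\psi_i)^2$ is non-increasing, and thus $\bar\theta=\psi$. Let $n_R$ be the first index with $\tau_{n_R}\ge Rt$. It follows that $\fc_R=\max_{n\le n_R}\|g_n-A\Theta_{n-1}\|=o(R)$. Continuing after $n_R$ with exact inputs gives a $\fc_R$-trajectory. Now \eqref{eq:robust} yields $\|\Theta_{n_R}\|=o(R)$, so $\psi(t)=0$. This proves (i).
\end{proof}

A solution \emph{with bounded past} is a solution of \eqref{eq:flow} on $\R$ that is bounded on $(-\infty,0]$.

\begin{lemma}\label{lem:past}
If every solution with bounded past vanishes identically, then $A\in\cS_d$.
\end{lemma}

\begin{proof}
Otherwise Proposition~\ref{prop:char} gives a solution $\theta$ on $[0,\infty)$ with $\inf\|\theta\|>0$. If $\theta$ is bounded, a subsequence of its translates converges to a bounded non-zero solution on $\R$. If not, let $t_k$ be the first time with $\|\theta(t_k)\|=k$, for large $k\in\N$, and put $\theta_k(t)=k^{-1}\theta((t_k+kt)_+)$. This is a $1$-Lipschitz $(\|A\theta(0)\|/k)$-solution on $\R$ with $\|\theta_k(t)\|\le1=\|\theta_k(0)\|$ for $t\le0$. Any limit point is a non-zero solution with bounded past.
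\end{proof}

\begin{lemma}\label{lem:examples}
If $A+A^\top$ is positive definite, then $A\in\cS_d$. The matrix $\bigl(\begin{smallmatrix}60&-240\\4&-2\end{smallmatrix}\bigr)$ has the eigenvalues $28$ and $30$ and is not in $\cS_2$.
\end{lemma}

\begin{proof}
The first claim is classical \cite{Utkin}. With $s=-\dot\theta$ we have $\frac{d}{dt}\sum_i|(A\theta)_i|=-s^\top As$ almost everywhere, and $\|s\|=1$ where $A\theta\neq0$. For the second claim we may divide the first row by $60$. Then $A\theta$ has velocity $(3,-2)$ in the first quadrant and $(-5,-6)$ in the fourth. It moves from $(0,1)$ through $(\frac32,0)$ to $(0,-\frac95)$, and so it spirals outwards.
\end{proof}

\section{Simulation of circuits by the sign flow}\label{sec:circuit}

In this section we attach a matrix $A_0$ to a piecewise linear map $G$. Proposition~\ref{prop:half} shows that approximate solutions apply $G$ once during each half turn of a clock. Proposition~\ref{prop:past} shows that solutions with bounded past can do nothing else.

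\subsection{Analysis of a single relay}

\begin{lemma}\label{lem:unit}
Let $(v,S)$ be an $e$-relay on $I$, let $\Gamma\ge1$, $L\in[0,\Gamma)$, $\eta\ge0$, and write $v=F-\Gamma S$.
\begin{enumerate}
\item \emph{(Draining)} If $I=[t_0,t_1]$ and $|F(t)-F(t')|\le L|t-t'|+\eta$ on $I$, then for $t\in I$
\[
|v(t)|\le\bigl(|v(t_0)|-(\Gamma-L)(t-t_0)\bigr)_++\eta+2\Gamma e .
\]
\item \emph{(Reflection)} If $I=[t_0,t_1]$, $|v(t_0)|\le\eta$, and $F(t)=\Gamma t+f(t)$ with $|f(t)-f(t')|\le L|t-t'|+\eta$ on $I$, then for $t\in I$
\[
\Bigl|v(t)-\Bigl(f(t)-\min_{[t_0,t]}f\Bigr)\Bigr|\le2\eta+3\Gamma e .
\]
\item \emph{(Locking)} If $e=0$, $I=(-\infty,t]$, $v$ is bounded, and $|F(t)-F(t')|\le L(t-t')$ for all $t'<t$, then $v(t)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i) and (ii) suppose that $v(t)>e$. Let $t'$ be the last time in $[t_0,t]$ with $v\le e$, or $t_0$ if there is none. By \eqref{R2},
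\begin{equation}\label{eq:last}
v(t)\le v(t')+F(t)-F(t')-\Gamma(t-t')+\Gamma e .
\end{equation}
This and the same inequality for $(-v,-S,-F)$ give (i). In (ii), \eqref{eq:last} gives the upper bound for $v(t)$, and the inequality for $(-v,-S,-F)$ gives $v\ge-2\eta-2\Gamma e$. By \eqref{R1} we have $v(t)\ge v(t'')+f(t)-f(t'')-\Gamma e$ for every $t''\in[t_0,t]$. The lower bound follows.

In (iii) suppose that $v(t)>0$. On the maximal interval ending at $t$ on which $v>0$ we have $v(t')\ge v(t)+(\Gamma-L)(t-t')$. So this interval is all of $I$ and $v$ is unbounded, a contradiction. The case $v(t)<0$ is symmetric.
\end{proof}

\subsection{Construction of the matrix}

A \emph{circuit} with $J$ registers and $m$ gates consists of rational numbers $w_{ji},w'_{jl},w''_j$ and indices $o(1),\dots,o(J)\in\{1,\dots,m\}$. For $Z\in\R^J$ and $\rho>0$ it defines
\begin{equation}\label{eq:circuit}
Q_j=\Bigl(\sum_{i<j}w_{ji}Q_i+\sum_{l=1}^Jw'_{jl}Z_l+w''_j\rho\Bigr)_+,\qquad G(Z,\rho)=(Q_{o(1)},\dots,Q_{o(J)}).
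\end{equation}
We require that $G(Z,\rho)\in[0,\rho/20]^J$ for all $Z$ and $\rho$. The map $G$ is Lipschitz continuous.

Fix a circuit and let
\[
d=3+m+2J,\qquad\mu=10^{-2},\qquad\delta=10^{-4},\qquad\nu=\mu+\delta .
\]
We name the rows of $A_0$, viewed as linear forms in $\theta\in\R^d$, in the order
\[
y,\ x,\ p,\ q_1,\dots,q_m,\ h_1,\dots,h_J,\ r_1,\dots,r_J .
\]
If $v$ is the $i$th row, we write $S_v=-\theta_i$. Thus $\dot S_v\in\Sign(v)$ along the sign flow. For a linear form $f$ let $[f]$ be the maximum of $1$ and the sum of the absolute values of its coefficients. Put
\[
z_l=S_{r_l},\qquad a=\tfrac12(S_y+S_x),\qquad b=\tfrac12(S_y-S_x).
\]
The rows are defined successively by
\begin{equation}\label{eq:matrix}
\begin{aligned}
y&=S_x-\delta S_y+\mu z_1,& x&=-S_y,\\
p&=100[f_p](b-S_p)+f_p,& f_p&=-x,\\
q_j&=100[f_{q_j}](a-S_{q_j})+f_{q_j},\qquad& f_{q_j}&=\varphi_j+[\varphi_j](x+p),\\
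h_l&=100[f_{h_l}](b-S_{h_l})+f_{h_l},& f_{h_l}&=-q_{o(l)},\\
r_l&=h_l-z_l,& \varphi_j&=\textstyle\sum_{i<j}w_{ji}q_i+\sum_lw'_{jl}z_l-w''_jx .
\end{aligned}
\end{equation}

The roles are as follows. The \emph{clock} $(x,y)$ rotates around the origin. In the first quadrant the \emph{gates} $q_j$ evaluate \eqref{eq:circuit} on the displacement of the \emph{registers} $z_l$. The pulse $x+p$ makes the result independent of the path of the registers. In the second quadrant the gates drain, the \emph{latches} $h_l$ record the outputs, and the registers move to these values. The other two quadrants repeat this with opposite signs. The clock is damped by $\delta$ and is powered only by $z_1$.

\begin{lemma}\label{lem:spectrum}
The matrix $A_0$ is invertible. From the circuit one can compute a positive diagonal matrix $D$ such that $DA_0$ has integer entries and $d$ distinct positive eigenvalues.
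\end{lemma}

\begin{proof}
The leading block of size $d-J$ is block lower triangular. Its diagonal blocks are $\bigl(\begin{smallmatrix}\delta&-1\\1&0\end{smallmatrix}\bigr)$ and the numbers $100[f_v]$. Subtracting the row $h_l$ from the later row $r_l$ turns the latter into the corresponding row of the identity matrix and changes no leading principal minor. So the leading principal minors $\Delta_0=1,\Delta_1,\dots,\Delta_d$ of $A_0$ are positive.

We now argue as in the theorem of Fisher and Fuller \cite{FF}. As $t\downarrow0$, the characteristic polynomial of $\diag(1,t,\dots,t^{d-1})A_0$ is $\sum_{k=0}^d(-1)^kt^{k(k-1)/2}(\Delta_k+O(t))s^{d-k}$. At $s=t^{j-1/2}$ the term $k=j$ dominates, for $j=0,\dots,d$. So for small $t$ the polynomial has $d$ sign changes along these points. Such a $t$ can be found by testing $t=4^{-1},4^{-2},\dots$. It remains to clear denominators.
\end{proof}

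\subsection{One step analysis for approximate solutions}

Along a function $\theta$ we regard linear forms as functions of time. In this subsection all constants, including those in $O(\cdot)$, depend only on the circuit. A function $f$ \emph{has slope $k$} on an interval if $f(t')-f(t)=k(t'-t)+O(e)$ there. By \eqref{R1}, every linear form $f$ satisfies
\begin{equation}\label{eq:lip}
|f(t')-f(t)|\le[f]\,(|t'-t|+e)
\end{equation}
along an $e$-solution.

\begin{prop}[One half turn]\label{prop:half}
There is $c_0>0$ with the following property. Let $\rho>0$ and $e,\eta\in[0,c_0\rho]$. Let $\theta$ be an $e$-solution for $A_0$ on $[t_0,t_0+3\rho]$ with $x(t_0)=\rho$ and $|y(t_0)|\le e$. Put $t_1=t_0+\rho$.
\begin{enumerate}
\item The function $y$ has a first zero $t_2$ after $t_1$. Both $t_2-t_1$ and $\rho':=-x(t_2)$ lie in $[0.95\rho,1.05\rho]$, and
\begin{equation}\label{eq:rho}
(1+\delta)\rho'=(1-\delta)\rho+\mu\bigl(z_1(t_2)-z_1(t_0)\bigr)+O(e).
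\end{equation}
On $[t_0,t_2]$ we have $x(t)=t_1-t+O(e)$ and $|x|+|y|\ge0.9\rho$. The slopes of $(a,b)$ are $(1,0)$ on $[t_0,t_1]$ and $(0,1)$ on $[t_1,t_2]$.
\item Assume in addition that $|p(t_0)+\rho|\le\eta$, $\|q(t_0)\|\le\eta$, and $|h_l(t_0)|\le2[f_{h_l}]\rho$ for all $l$. Then
\[
p(t_2)=\rho'+O(e),\qquad q(t_2)=O(e),\qquad h(t_2)=G\bigl(z(t_1)-z(t_0),\rho\bigr)+O(e+\eta),
\]
and $\|h\|\le\max\{\|h(t_0)\|,\rho/10\}+O(e+\eta)$ on $[t_0,t_2]$.
\item If moreover $\|z(t_0)\|\le\rho/2$, then $z(t_1)=O(e)$ and $r(t_2)=O(e)$. Consequently
\[
z(t_2)=G(-z(t_0),\rho)+O(e+\eta).
\]
\end{enumerate}
\end{prop}

\begin{proof}
We take $c_0$ small enough for the finitely many comparisons of $O(e+\eta)$ with multiples of $\rho$ below.

\emph{The clock.} The increments of $y-S_x$ over a time span $s$ are at most $\nu(s+e)$ in absolute value. By \eqref{R1} we have $x>e$ on $[t_0,t_1-2e)$. Hence $S_x$ has slope $1$ on $[t_0,t_1]$, and there
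\[
|y(t)-(t-t_0)|\le\nu(t-t_0)+O(e).
\]
Let $t_*$ be the first time after $t_1$ with $y\le e$, or $t_0+3\rho$ if there is none. By \eqref{R1}, $t_*\ge t_1+0.96\rho$. Since $y>e$ on $(t_0+O(e),t_*)$, the function $S_y$ has slope $1$ on $[t_0,t_*]$, and there $x(t)=t_1-t+O(e)$. This and \eqref{R1} show that $x<-e$ between $t_1+O(e)$ and $t_{**}=\min\{t_*+\rho/2,t_0+3\rho\}$. So $S_x$ has slope $-1$ on $[t_1,t_{**}]$, and there $y$ decreases at rate at least $1-\nu$, up to $O(e)$. It follows that $t_*\le t_1+1.04\rho$ and $t_2=t_*+O(e)$. Inserting the slopes of $S_x$ and $S_y$ into $y(t_2)-y(t_0)=O(e)$ gives \eqref{eq:rho}. The same slopes give $|x|+|y|\ge\rho-\nu(t_2-t_0)-O(e)$ and the slopes of $a$ and $b$. This proves (i).

By (i) and \eqref{eq:lip}, Lemma~\ref{lem:unit} now applies to $v\in\{p,q_j,h_l\}$ with $L=[f_v]$ and $\Gamma=100L$. Draining applies to $p,h_l$ on $[t_0,t_1]$ and to $q_j$ on $[t_1,t_2]$. Reflection applies on the other interval, with $f$ equal to $f_v$ up to a constant and $O(e)$. We will use the following consequence of draining:
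\begin{equation}\label{eq:drain}
\begin{gathered}
\text{if $|v|\le2[f_v]\rho$ at the start of the draining interval of $v$,}\\
\text{then $v=O(e)$ on this interval after time $\rho/40$ has passed.}
\end{gathered}
\end{equation}

\emph{The pulse.} We have $[f_p]=1$. Until $p$ first reaches $-e$, the function $S_p$ has slope $-1$, and so $p$ has slope $101$. From then until $t_1$, draining gives $p=O(e)$. Hence
\begin{equation}\label{eq:pulse}
(x+p)(t)=\min\{100(t-t_0),\,t_1-t\}+O(e+\eta)\qquad\text{on }[t_0,t_1].
\end{equation}
Reflection on $[t_1,t_2]$ gives $p(t_2)=t_2-t_1+O(e)=\rho'+O(e)$.

\emph{The gates.} The minimum in \eqref{eq:pulse} vanishes at $t_0$ and $t_1$, and it is at least the distance from $t$ to the nearer of these two times. Applying \eqref{eq:lip} to $\varphi_j$ we obtain
\[
\min_{[t_0,t_1]}f_{q_j}=\min\{\varphi_j(t_0),\varphi_j(t_1)\}+O(e+\eta).
\]
Reflection therefore gives $q_j(t_1)=(\varphi_j(t_1)-\varphi_j(t_0))_++O(e+\eta)$. Recall that $\|q(t_0)\|\le\eta$ and $x(t_0)-x(t_1)=\rho+O(e)$. By induction on $j$,
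\begin{equation}\label{eq:gates}
q_j(t_1)=Q_j\bigl(z(t_1)-z(t_0),\rho\bigr)+O(e+\eta).
\end{equation}
Reflection and \eqref{eq:lip} also give $|q_j(t_1)|\le2[f_{q_j}]\rho$. So $q_j=O(e)$ on $[t_1+\rho/40,t_2]$ by \eqref{eq:drain}. Draining further shows that $|q_j|\le|q_j(t_1)|+O(e)$ on $[t_1,t_2]$.

\emph{The latches.} On $[t_0,t_1]$ draining gives $|h_l|\le|h_l(t_0)|+O(e)$, and \eqref{eq:drain} gives $h_l=O(e)$ on $[t_0+\rho/40,t_1]$. On $[t_1,t_2]$ reflection gives
\[
h_l(t)=\max_{[t_1,t]}q_{o(l)}-q_{o(l)}(t)+O(e).
\]
Combine this with \eqref{eq:gates}, the two bounds following it, and $0\le G_l\le\rho/20$. We obtain the claims about $h$ in (ii), and also $h=h(t_2)+O(e)$ on $[t_1+\rho/40,t_2]$.

\emph{The registers.} We apply draining to $r_l=h_l-S_{r_l}$ with $\Gamma=1$ and $L=0$ on the two intervals on which $h$ has slope $0$. By \eqref{R1}, $|r_l(t_0+\rho/40)|\le0.6\rho$. Hence $r_l(t_1)=O(e)$ and $z_l(t_1)=O(e)$. Then $|r_l(t_1+\rho/40)|\le\rho/2$, and hence $r_l(t_2)=O(e)$. This proves (iii).
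\end{proof}

\subsection{Asymptotic analysis for solutions with bounded past}

\begin{prop}\label{prop:past}
Assume that every sequence $(Z_k,\rho_k)_{k\in\Z}$ in $\R^J\times(0,\infty)$ with $Z_{k+1}=G(Z_k,\rho_k)$ for all $k$ has first coordinates $Z_{k,1}=0$ for all $k$. Then $A_0\in\cS_d$.
\end{prop}

\begin{proof}
We use Lemma~\ref{lem:past}. Let $\theta$ be a solution with bounded past and put $N=|x|+|y|$.

\emph{Step 1: half turns.} Where $x\ne0$ we have $|\dot y-\sgn x|\le\nu$, and where $y\ne0$ we have $\dot x=-\sgn y$. So the zeros of $x$ and of $y$ in $\{N>0\}$ are isolated, and almost everywhere on this set $\dot N=\sgn(y)(\dot y-\dot S_x)$. Hence $N$ is $\nu$-Lipschitz.

Suppose that $y(t)\neq0$. As long as $y$ keeps its sign, $x$ moves monotonically at unit speed, while $|x|\le N$. So the last zero $t_0<t$ of $y$ exists and satisfies $t-t_0\le2N(t)/(1-\nu)$. In particular $N(t_0)>0$, and Proposition~\ref{prop:half}(i) applies at $t_0$ to $\theta$ or to $-\theta$, with $e=0$. We call the resulting interval $[t_0,t_2]$ between consecutive zeros of $y$ a half turn. Thus every time in $\{N>0\}$ lies in a half turn, and every half turn has a predecessor and a successor.

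\emph{Step 2: synchronization of $p$, $q$, and $h$.} Let $c\in\{a,b\}$, and let $t$ be a time such that $c$ is constant on $[t-0.9N(t),t]$. We claim that
\begin{equation}\label{eq:slack}
|c(t)-c(t')|\le0.6\,(t-t')\qquad\text{for all }t'<t .
\end{equation}
If $t-t'\le2N(t)$, this holds because $c$ is $1$-Lipschitz. Otherwise we use that $c$ differs from $\frac12(\pm y-x)$ by a $\frac\nu2$-Lipschitz function. This gives $|c(t)-c(t')|\le N(t)+\nu(t-t')$ and proves \eqref{eq:slack}.

The hypothesis on $t$ holds for $c=b$ at the time $t_1$ of each half turn, for $c=a$ at its end $t_2$, and for both when $N(t)=0$. So locking yields
\[
p(t_1)=0,\qquad h(t_1)=0,\qquad q(t_2)=0
\]
in every half turn, and $p,q,h$ vanish on $\{N=0\}$. Reflection on $[t_1,t_2]$ then gives $p(t_2)=-x(t_2)$ and $|h_l(t_2)|\le[f_{h_l}]\,|x(t_2)|$. Hence Proposition~\ref{prop:half}(ii) applies to every half turn, with $e=\eta=0$.

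\emph{Step 3: synchronization of $z$.} Applied to a half turn and to its predecessor, Proposition~\ref{prop:half}(ii) gives $\|h\|\le\rho/10\le N/9$. So $\|h\|\le N/9$ on $\R$. On the open set where $|z_l|-N/9$ is positive, the sign of $r_l$ is opposite to that of $z_l$. There this function decreases at rate at least $\frac12$. As it is bounded in the past, the set is empty. Thus $\|z\|\le N/9$, and Proposition~\ref{prop:half}(iii) applies to every half turn.

\emph{Step 4: conclusion.} Suppose that $N\not\equiv0$. Let $T_k$, $k\in\Z$, be the starting times of consecutive half turns. Put $\rho_k=|x(T_k)|>0$ and $Z_k=-\sgn(x(T_k))\,z(T_k)$. Then
\[
Z_{k+1}=G(Z_k,\rho_k),\qquad(1+\delta)\rho_{k+1}=(1-\delta)\rho_k+\mu(Z_{k,1}+Z_{k+1,1}).
\]
By assumption $Z_{k,1}=0$ for all $k$. Hence $\rho_k\to\infty$ as $k\to-\infty$, which contradicts the bounded past. So $N\equiv0$. By Steps 2 and 3 all rows in \eqref{eq:matrix} vanish identically, and $\theta\equiv0$ because $A_0$ is invertible.
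\end{proof}

\section{Circuits that encode the halting problem}\label{sec:machine}

Stability concerns all initial values, so it is not enough to simulate $U$ from one configuration. In this section we first build a machine that keeps restarting $U$, whatever its initial configuration is. We then express this machine by a circuit.

\subsection{Stack machines}

A \emph{configuration} is a tuple of finite words over a finite alphabet, called stacks. The top of a stack is its first letter. A \emph{rule} $(\mathsf v\to\mathsf w)$ is a pair of such tuples. It applies if $\mathsf v_i$ is a prefix of the $i$th stack for every $i$, and it replaces these prefixes by the words $\mathsf w_i$. A \emph{stack machine} is a finite set of rules such that for any two of them there is a stack on which neither left-hand side is a prefix of the other. The machine stops when no rule applies.

\begin{lemma}\label{lem:machine}
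From $\iota$ one can compute a stack machine with seven stacks, whose alphabet and number of rules do not depend on $\iota$, such that the following holds.
\begin{enumerate}
\item If $U$ halts on $\iota$, then there is a common bound on the lengths of the runs from all configurations.
\item Otherwise there is an infinite run whose stacks have height $O(\log^2(k+2))$ after $k$ steps.
\end{enumerate}
\end{lemma}

\begin{proof}
We represent $U$ by three stacks, holding its state and the two halves of its tape. Each has a bottom marker that is never removed and that stands for blank tape. The rules of $U$ read only the top letters. So the run from the initial configuration $\mathsf u(\iota)$ is not affected by anything placed beneath it.

We add a history stack, a control stack, and two stacks $C_0,C_1$. The \emph{count} of $C_i$ is the number of consecutive letters $\bullet$ at its top. For $i\in\{0,1\}$ the procedure $\mathrm{Walk}(i)$ is the following.
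\begin{enumerate}[label=\arabic*.]
\item Push $\#$ on $C_i$, and push $\mathsf u(\iota)$ on the stacks of $U$.
\item While the top of $C_{1-i}$ is $\bullet$: pop it; call $\mathrm{Walk}(1-i)$; apply a rule of $U$ and push its name on the history stack; push $\bullet$ on $C_i$.
\item While the top of $C_i$ is $\bullet$: pop it; pop a name from the history stack and apply that rule in reverse; call $\mathrm{Walk}(1-i)$; push $\bullet$ on $C_{1-i}$.
\item Pop $\#$ from $C_i$, pop $\mathsf u(\iota)$ from the stacks of $U$, and return.
\end{enumerate}
The procedure $\mathrm{Main}$ repeats forever: call $\mathrm{Walk}(1)$; push $\bullet$ on $C_0$.

A while loop is left when the tested top is $\#$. Any other top, and any instruction that cannot be carried out, stops the machine. The top of the control stack is the label of the next instruction. A call replaces it by the first label of the callee followed by the label at which to resume. A return from $\mathrm{Walk}(i)$ removes the top label, and it is allowed only if the label beneath is one that follows a call of $\mathrm{Walk}(i)$. This defines a stack machine. The input enters only through the words $\mathsf u(\iota)$ in the rules for lines 1 and 4.

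The \emph{budget} of a call of $\mathrm{Walk}(i)$ is the count of $C_{1-i}$ at the time of the call. A call with budget $n$ makes calls with budgets $0,\dots,n-1$ in line 2 and $n-1,\dots,0$ in line 3. By induction on $n$, within a time bounded in terms of $n$ it either stops the machine or returns with all stacks restored. If $U$ can make $n$ steps and the $n$ letters $\bullet$ are followed by $\#$, then it returns, after at least $2^n$ steps.

For (ii) start $\mathrm{Main}$ with $C_0=\#$. It makes calls with budgets $0,1,2,\dots$, and all of them return. The call with budget $n$ begins after at least $2^n-1$ steps. During it at most $n+1$ calls are open, and each of them occupies $O(n+1)$ letters. This gives the bound on the heights.

For (i) let $U$ halt after exactly $L$ steps. A call with budget greater than $L$ stops the machine in round $L+1$ of line 2. So every call made during a run lasts a bounded time, and it returns only if its budget is at most $L$.

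An arbitrary run starts inside some procedure. When this returns, a procedure recorded on the initial control stack resumes, and so on. We call these procedures \emph{inherited}. Within one loop the budgets of successive calls are strictly monotone. So each inherited procedure makes a bounded number of calls and is active for a bounded time.

It remains to bound their number. The procedure $\mathrm{Main}$ never returns. Suppose that an inherited $\mathrm{Walk}(i)$ resumes while $C_i$ has count $n$. If $n\ge L+2$, it never returns, because its next call has budget at least $n-1>L$. If it does return, then $C_{1-i}$ has count at least $n+1$ at that time. Indeed, if it resumed in line 2, then line 3 starts with count at least $n+1$ and transfers all of it. If it resumed in line 3, it pushes one letter $\bullet$ and then transfers $n$ more. The next inherited procedure is $\mathrm{Main}$ or $\mathrm{Walk}(1-i)$. So the counts at successive resumptions increase strictly, and there are at most $L+4$ inherited procedures.
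\end{proof}

\subsection{Coding of stack machines by circuits}

Fix $\iota$ and the machine of Lemma~\ref{lem:machine}. Let its alphabet be $\{1,\dots,s\}$, put $\mathsf b=2s+1$, and let $\phi_j(t)=(2j-1+t)/\mathsf b$. The intervals $\phi_j([0,1])$ are disjoint subsets of $[\mathsf b^{-1},1-\mathsf b^{-1}]$. For a word $j_1\cdots j_n$ put $\phi_{j_1\cdots j_n}=\phi_{j_1}\circ\dots\circ\phi_{j_n}$. The \emph{code} of a configuration $\mathsf s$ is $(\phi_{\mathsf s_i}(\frac12))_{i\le7}$. To a rule $\pi=(\mathsf v\to\mathsf w)$ we attach the box and the affine map
\[
B_\pi=\prod_{i=1}^7\phi_{\mathsf v_i}([0,1])=:\prod_{i=1}^7[l_{\pi i},u_{\pi i}],\qquad
F_\pi(\zeta)=\bigl(\phi_{\mathsf w_i}(\phi_{\mathsf v_i}^{-1}(\zeta_i))\bigr)_{i\le7}.
\]
The boxes are pairwise disjoint, and $F_\pi(B_\pi)\subseteq[0,1]^7$. Let $\widehat F_\pi$ be the linear map on $\R\times\R^7$ with $\widehat F_\pi(\sigma,\zeta)=\sigma F_\pi(\zeta/\sigma)$ for $\sigma\ne0$. Put $\Lambda=(1+\delta)/(1-\delta)$. We write $Z\in\R^9$ as $Z=(\ell,\sigma,\zeta)$ with $\ell,\sigma\in\R$ and $\zeta\in\R^7$.

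\begin{lemma}\label{lem:code}
From $\iota$ one can compute a circuit with $J=9$, whose number of gates does not depend on $\iota$, such that the following holds.
\begin{enumerate}
\item If $U$ halts on $\iota$, then the assumption of Proposition~\ref{prop:past} is satisfied.
\item There is $\omega\in(0,\frac1{10})$ with the following property. Let $\mathsf c$ be the code of a configuration to which the rule $\pi$ applies, let $R>0$, and let $\|R^{-1}(Z,\rho)-(1,1,\mathsf c,50)\|\le\omega$. Then $G(Z,\rho)=\Lambda\,(\ell,\sigma,\widehat F_\pi(\sigma,\zeta))$.
\end{enumerate}
\end{lemma}

\begin{proof}
For an integer $C_*>0$ define
\[
\chi_\pi=\min_i\min\{\zeta_i-l_{\pi i}\sigma,\ u_{\pi i}\sigma-\zeta_i\},\qquad\chi=\max_\pi\chi_\pi,\qquad
\widehat F_i=\min_\pi\bigl\{\widehat F_{\pi,i}+C_*(-\chi_\pi)_+\bigr\}.
\]
If $\chi_\pi>0$, then $\sigma>0$ and $\zeta/\sigma\in B_\pi$, and $-\chi_{\pi'}\ge\sigma\operatorname{dist}(B_\pi,B_{\pi'})$ for $\pi'\ne\pi$. If $\pi=(\mathsf v\to\mathsf w)$ applies to a configuration with code $\mathsf c$, then $\chi_\pi(1,\mathsf c)\ge\mathsf b^{-1-\max_i|\mathsf v_i|}$. So we can compute $C_*$ such that $\widehat F=\widehat F_\pi$ whenever $\chi_\pi>0$, and $C_*\chi_\pi(1,\mathsf c)\ge2$ for all such $\pi$ and $\mathsf c$. Put
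\[
G^0=\Lambda\,\bigl(\min\{\ell,\ C_*\chi,\ \rho-40\sigma\},\ \sigma,\ \widehat F\bigr),\qquad G_l=\bigl(\min\{G^0_l,\rho/20\}\bigr)_+ .
\]
The identities $\max\{s,t\}=t+(s-t)_+$ and $\min\{s,t\}=s-(s-t)_+$ turn this into a circuit. Its number of gates depends only on the number of rules. Item (ii) follows from homogeneity and the choice of $C_*$, since at $(1,1,\mathsf c,50)$ we have $C_*\chi_\pi\ge2$, $\rho-40\sigma=10$, and $\rho/20>2\Lambda$.

For (i), note first what $G_1(Z,\rho)>0$ implies. We have $\ell>0$, $0<\sigma<\rho/40$, and $\zeta/\sigma\in B_\pi$ for a rule $\pi$. In particular the other coordinates $(\sigma',\zeta')$ of $G(Z,\rho)$ are not truncated, so $\zeta'/\sigma'=F_\pi(\zeta/\sigma)$. Now let $(Z_k,\rho_k)$ be as in Proposition~\ref{prop:past} and suppose that $\ell_{k_0}\neq0$. Then $\ell_k>0$ for all $k\le k_0$, and for every $k<k_0$ there is a rule $\pi_k$ with
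\[
\zeta_k/\sigma_k\in B_{\pi_k}\qquad\text{and}\qquad\zeta_{k+1}/\sigma_{k+1}=F_{\pi_k}(\zeta_k/\sigma_k).
\]
For $t\in[0,1]$, the words $\mathsf w$ with $t\in\phi_{\mathsf w}([0,1])$ are the prefixes of a finite or infinite word $\operatorname{dec}(t)$. We have $\operatorname{dec}(\phi_{\mathsf w}(t))=\mathsf w\operatorname{dec}(t)$. Decoding the points $\zeta_k/\sigma_k$ therefore gives arbitrarily long runs of the machine on possibly infinite words. A finite run reads only finite prefixes. This contradicts Lemma~\ref{lem:machine}(i).
\end{proof}

\section{Undecidability of stability for Adam}\label{sec:final}

In this section we assemble the results of Sections~\ref{sec:flow}--\ref{sec:machine}. Given $\iota$, let $A_0$ be the matrix \eqref{eq:matrix} of the circuit from Lemma~\ref{lem:code}, and let $A_\iota=DA_0$ be the matrix from Lemma~\ref{lem:spectrum}. It is computable from $\iota$, it has integer entries and distinct positive eigenvalues, and its size does not depend on $\iota$.

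\subsection{Stability in the halting case}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Lemma~\ref{lem:code}(i) and Proposition~\ref{prop:past} give $A_0\in\cS_d$. Hence $A_\iota\in\cS_d$, and Proposition~\ref{prop:char} applies.
\end{proof}

\subsection{Divergence in the non-halting case}

The errors made by Adam decay geometrically relative to the size of the iterates, while the machine needs additional precision only very slowly. The next proof makes this comparison.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Consider the run in Lemma~\ref{lem:machine}(ii). After $k$ steps let $\mathsf c_k$ be its code, $\pi_k$ the applicable rule, and $H_{k,i}$ the height of stack $i$. Put $H_k=\max_iH_{k,i}$. Constants in $O(\cdot)$ depend only on $\iota$.

Let $X\in\R^d$ have the entries $y=0$, $x=50$, $p=-50$, $q=0$, $h=-(1,1,\mathsf c_0)$, and $r=0$. For $\omega_0\in(0,1)$, to be chosen below, let
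\[
\mathcal C=\bigcup_{R>0}\{\vartheta\in\R^d:\|A_0\vartheta-RX\|<\omega_0R\}.
\]
Let $\theta$ be the interpolation of a $\fc$-trajectory for $A_\iota$ with $\|A_0\Theta_0-RX\|<\omega_0R$. Note that $R$ is large if $\|\Theta_0\|$ is large. Put
\[
R_k=\Lambda^kR,\qquad e_0=\omega_0R,\qquad\eta_0=2e_0,\qquad e_k=C'\sqrt{R_k},\qquad\eta_k=C''e_{k-1}\qquad(k\ge1).
\]
Here $C''$ is a bound for the constants in Proposition~\ref{prop:half}. The constant $C'$ depends also on $\fc$ and the hyperparameters. By Corollary~\ref{cor:approx} we can choose it such that, for $R\ge1+\fc$, the function $\theta$ is a $C'\sqrt{R_k}$-solution for $A_0$ on $[t,t+153R_k]$ whenever $\|A_0\theta(t)\|\le52R_k$. We take $R$ so large that $C'\sqrt R\le e_0$.

Let $\xi_k=(e_k+\eta_k)/R_k$. As $H_k=O(\log^2(k+2))$, the series $\sum_k\mathsf b^{H_{k+1}}\Lambda^{-k/2}$ converges. Hence
\[
\mathcal E:=\sum_{k\ge0}\mathsf b^{H_{k+1}}\xi_k=O\bigl(\omega_0+C'R^{-1/2}\bigr).
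\]
Thus $\mathcal E$ falls below any threshold that depends only on $\iota$ if we first choose $\omega_0$ small, in terms of $\iota$ alone, and then $R$ large.

We construct times $0=T_0<T_1<\dots$ by induction. Evaluate all linear forms at $(-1)^k\theta(T_k)$, and write $\rho_k=x$ and $Z_k=(\ell_k,\sigma_k,\zeta_k)=-z$. The inductive claim is
\begin{gather}
|y|\le e_k,\qquad\max\{|p+x|,\|q\|,\|r\|\}\le\eta_k,\label{eq:ind1}\\
\|R_k^{-1}(Z_k,\rho_k)-(1,1,\mathsf c_k,50)\|\le\omega .\label{eq:ind2}
\end{gather}
For $k=0$, \eqref{eq:ind1} holds, and the left-hand side of \eqref{eq:ind2} is at most $2\omega_0\le\mathcal E$.

Assume the claim up to $k$. For small $\mathcal E$ we have $\|z\|,\|h\|\le2R_k$ and $\|A_0\theta(T_k)\|\le52R_k$. So all parts of Proposition~\ref{prop:half} apply to $(-1)^k\theta$ with $t_0=T_k$, $e=e_k$, and $\eta=\eta_k$. Let $T_{k+1}=t_2$. Then \eqref{eq:ind1} holds for $k+1$. By Lemma~\ref{lem:code}(ii) and \eqref{eq:rho},
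\begin{align*}
Z_{k+1}&=\Lambda\,\bigl(\ell_k,\sigma_k,\widehat F_{\pi_k}(\sigma_k,\zeta_k)\bigr)+O(\xi_kR_k),\\
\rho_{k+1}&=\Lambda^{-1}\rho_k+\tfrac\mu{1+\delta}(\ell_k+\ell_{k+1})+O(\xi_kR_k).
\end{align*}
The same relations hold for all earlier indices. We sum them in three steps.
\begin{itemize}
\item For $j\le k+1$ we have $\ell_j/R_j=1+O(\mathcal E)$ and $\sigma_j/R_j=1+O(\mathcal E)$.
\item Since $\mu/(2\delta)=50$, we have $\rho_{j+1}/R_{j+1}-50=\Lambda^{-2}(\rho_j/R_j-50)+O(\mathcal E)$ for $j\le k$. Hence $\rho_{k+1}/R_{k+1}=50+O(\mathcal E)$.
\item Let $E_j=(\zeta_j-\sigma_j\mathsf c_j)/R_j$. We have $F_{\pi_j}(\mathsf c_j)=\mathsf c_{j+1}$, and the $i$th component of $F_{\pi_j}$ has derivative $\mathsf b^{H_{j,i}-H_{j+1,i}}$. Therefore
\[
\mathsf b^{H_{j+1,i}}E_{j+1,i}=\mathsf b^{H_{j,i}}E_{j,i}+O(\mathsf b^{H_{j+1}}\xi_j)\qquad(j\le k),
\]
and $E_{k+1}=O(\mathcal E)$.
\end{itemize}
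The constants do not depend on $k$. So \eqref{eq:ind2} holds for $k+1$ if $\mathcal E$ is small, and the induction is complete.

By Proposition~\ref{prop:half}(i) we have $R_k\le T_{k+1}-T_k\le153R_k$, and $|x|+|y|\ge0.9\rho_k\ge44R_k$ on $[T_k,T_{k+1}]$. Thus $T_k\to\infty$ and $T_{k+1}\le153R_k\Lambda/(\Lambda-1)$. It follows that $\|\theta(t)\|\ge ct$ for all $t\ge0$, with $c>0$ depending only on $\iota$.
\end{proof}

\subsection{Consequences for stability criteria and a priori bounds}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
By Theorem~\ref{thm:main}, stability and robust stability of Adam at $A_\iota$ are both equivalent to the halting of $U$ on $\iota$. This proves (i).

Suppose that a function $C$ as in (ii) exists. For rational $\Theta_0$ the iterates of the $0$-trajectory for $A_\iota$ can be computed to any accuracy. So we can search for a rational $\Theta_0$ and an index $n$ with $\|\Theta_n\|>C(A_\iota)(1+\|\Theta_0\|)$. By Theorem~\ref{thm:main}, the search succeeds exactly if $U$ does not halt on $\iota$. This is impossible, because the set of such $\iota$ is not recursively enumerable.

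For (iii), Theorems~\ref{thm:char} and~\ref{thm:main} show that $A_\iota\in\cS_d$ exactly if $U$ halts on $\iota$. To enumerate $\cS_d\cap\Z^{d\times d}$, call $\vartheta_0,\dots,\vartheta_{k^2}\in\R^d$ a \emph{$k$-chain} for $A$ if
\begin{itemize}
\item $\|\vartheta_0\|=1$, $\|\vartheta_j\|\ge\frac34$, and $\|\vartheta_{j+1}-\vartheta_j\|\le1/k$ for all $j$, and
\item $(\vartheta_{j+1}-\vartheta_j)_i=-\sgn((A\vartheta_j)_i)/k$ whenever $|(A\vartheta_j)_i|>\|A\|/k$.
\end{itemize}
The existence of a $k$-chain is a finite Boolean combination of rational linear inequalities in finitely many unknowns, so it is decidable. If $A\notin\cS_d$, then Proposition~\ref{prop:char}(ii), a time shift, and scaling give a solution on $[0,\infty)$ with $\|\theta(0)\|=1$ and $\|\theta\|\ge\frac34$. Its values at the times $j/k$ form a $k$-chain for every $k$. Conversely, the interpolation of a $k$-chain with time step $1/k$ is a $1$-Lipschitz $(2\|A\|/k)$-solution on $[0,k]$ with norm at least $\frac34-\frac1k$. If $A\in\cS_d$, Proposition~\ref{prop:char}(iii) excludes this for large $k$. So $A\in\cS_d$ if and only if there is a $k$ for which no $k$-chain exists.
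\end{proof}

\end{document}
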